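\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\AR}{\mathit{AR}}
\newcommand{\ATT}{\mathit{ATT}}
\newcommand{\bU}{\bar{U}}
\newcommand{\sq}{\sqsubseteq}

\title{Argumentation Blocks under Complete Semantics:\\
Their Expressive Power and a Finite Calculus for Their Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what a finite part (a block) of an argumentation framework can express under complete semantics, and how blocks that express the same thing are related.
The behavior of a block is the table that lists, for each three-valued labeling of its inputs, the possible labelings of its outputs.
Any number of hidden arguments is allowed.
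Using the general allocators of Moriguchi and Takahashi, we show that a table is a behavior if and only if every row has a least entry and every entry lies on a monotone selection.
For explicitly listed tables, this condition is decidable in polynomial time with at most two outputs, and it is NP-complete for every fixed larger number of outputs.
We then prove that one finite set of sound local rewriting rules transforms every block into every other block with the same behavior.
In particular, these rules connect any two finite frameworks that have the same complete labelings.
The derivations introduce hidden arguments and may be long.
\end{abstract}

\section{Introduction}

A large argumentation framework (AF) in the sense of Dung~\cite{Dung95} is easier to understand when it is divided into blocks.
A block receives attacks from some input arguments, and only its output arguments are visible from outside.
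Under complete semantics, all that matters to the rest of the framework is its \emph{behavior}: the table of output labelings that are possible for each input labeling~\cite{Baroni14}.
Two basic questions arise.
Which tables are behaviors?
When two blocks have the same behavior, can this always be explained by a fixed stock of local transformations?

Giacomin, Linsbichler and Woltran~\cite{Giacomin16} studied the first question.
Their characterizations of three-valued tables cover stable, grounded and preferred semantics, but not complete semantics, and we know of no later solution.
Table~\ref{tbl:example} shows the difficulty.
We write $T$, $F$, $U$ for `in', `out', `undec', and order labelings by information.
Every row has the least entry $UU$, and whenever the input becomes more informative, every entry can be extended to an entry of the new row.
Nevertheless, no block has this behavior.

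\begin{table}[tbp]
\centering
\caption{A table with two inputs and two outputs that is not a behavior.}\label{tbl:example}
\begin{tabular}{l|l}
Input labeling & Possible output labelings \\ \hline
$UU$, $FU$, $UF$ & $UU$, $TU$ \\
$TU$ & $UU$, $TT$ \\
$UT$ & $UU$, $TF$ \\
$TT$, $TF$, $FT$, $FF$ & $UU$, $TT$, $TF$
\end{tabular}
\end{table}

The explanation comes from the allocation method of Moriguchi and Takahashi~\cite{Moriguchi18,Moriguchi19}.
They solve the completeness conditions of a block by three-valued expressions in the inputs and in some free parameters.
Fixing the parameters picks one entry from \emph{every} row at once, monotonically in the input.
In Table~\ref{tbl:example}, a monotone choice that picks $TU$ in row $UU$ must pick $TT$ in row $TU$ and $TF$ in row $UT$.
No entry of row $TT$ extends both.

The same method gives a starting point for the second question, because one equation can be solved by a local transformation.
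However, equivalent blocks can have very different solutions, and these need not be obtainable from each other by substituting expressions for parameters.
Connecting such solutions is the main part of our proof.

We obtain the following results, all for finite blocks under complete semantics.
\begin{itemize}
\item Characterization of behaviors:
A table is a behavior exactly when every row has a least entry and every entry belongs to a monotone choice of one entry per row (Theorem~\ref{thrm:char}).

\item Non-locality of this condition:
With $m\ge2$ inputs and two outputs, a table can fail to be a behavior although any $2^m-2$ of its rows agree with a behavior (Theorem~\ref{thrm:nonlocal}).
Recognizing behaviors among explicitly listed tables takes polynomial time for at most two outputs and is NP-complete from three outputs on (Theorem~\ref{thrm:np}).

\item A finite complete calculus:
There is a constant $c$ such that any two equivalent blocks are connected by replacing pieces of at most $c$ arguments with equivalent pieces, together with one rule for grouping two attackers (Theorem~\ref{thrm:calculus}).
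Hidden arguments may be added and removed along the way.
\end{itemize}

Section~\ref{sec:AF} defines blocks and behaviors, and Section~\ref{sec:allocation} collects what we need from the allocation method.
Section~\ref{sec:realizability} answers the first question and Section~\ref{sec:replacement} the second.
Section~\ref{sec:discussion} gives consequences for arity and for extensions of AFs.
Earlier work is compared in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Argumentation Framework}\label{sec:AF}

Let $V=\{T,F,U\}$.
Kleene's connectives $\land$ and $\lor$ are minimum and maximum for $F<U<T$, and $\neg$ exchanges $T$ and $F$ and fixes $U$.
The \emph{information order} is given by $U\sq T$ and $U\sq F$, and is extended to tuples coordinatewise.
The words least, below, above and monotone always refer to this order.
Any two tuples $a,b$ have a greatest lower bound $a\sqcap b$.
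We write tuples as words, and $\bU$ for $U\cdots U$.
An \emph{up-set} is a set of tuples that contains everything above each of its members.

\begin{defn}[Block]
A block consists of disjoint finite sets $\AR$ of actual arguments and $I$ of inputs, attacks $\ATT\subseteq(\AR\cup I)\times\AR$, and a set $O\subseteq\AR$ of outputs.
The arguments in $\AR\setminus O$ are \emph{hidden}.
A map $L:\AR\cup I\to V$ is a \emph{complete labeling} if
\[
L(A)=\bigwedge_{(A',A)\in\ATT}\neg L(A')\qquad\text{for all }A\in\AR,
\]
where an empty conjunction is $T$.
\end{defn}

These are the blocks of~\cite{Moriguchi19} with designated outputs.
There, inputs are called variable arguments, and complete labelings are called constant local allocators.
For $I=\emptyset$ we obtain AFs and Caminada's complete labelings~\cite{Caminada06}.
We identify blocks that differ only in the names of hidden arguments.

\begin{defn}[Behavior]
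A \emph{table} $R$ assigns to every $x\in V^I$ a set $R(x)\subseteq V^O$, called a row, whose members are called entries.
The behavior of a block is the table
\[
R(x)=\{\,L|_O \mid L\text{ is a complete labeling and }L|_I=x\,\}.
\]
A table is \emph{realizable} if it is the behavior of a block.
Two blocks with the same inputs and outputs are \emph{equivalent} if they have the same behavior.
\end{defn}

\section{Allocation Method}\label{sec:allocation}

The results in this section are known.
We put them in the form in which they will be used.

\subsection{Three-valued Logical Expressions}

Expressions are built from variables and $T,F,U$ by $\neg,\land,\lor$.
Two expressions are equivalent if they define the same function.
This function is always monotone, and the converse is due to Mukaidono~\cite{Mukaidono86}.

\begin{lmm}\label{lmm:functional}
Every monotone $f:V^k\to V$ is defined by an expression.
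\end{lmm}
\begin{proof}
For $a\in V^k$, let $\theta_a$ be the conjunction of the $x_i$ with $a_i=T$ and the $\neg x_i$ with $a_i=F$.
It is $T$ when $a\sq x$, is $F$ when $a$ and $x$ have no common upper bound, and is $U$ otherwise.
Put $p=\bigvee_{f(a)=T}\theta_a$ and $q=\bigvee_{f(a)=F}\theta_a$.
If $f(x)=T$, then $p=T$.
If $f(x)=F$, then $p=F$ and $q=T$.
If $f(x)=U$, then neither is $T$.
So $p\lor(U\land\neg q)$ defines $f$.
\end{proof}

By the \emph{axioms} we mean the identities defining bounded distributive lattices, De Morgan's laws, and
\[
\neg\neg p= p,\qquad \neg U= U,\qquad (p\land\neg p)\land(q\lor\neg q)= p\land\neg p .
\]
There are finitely many, and each has at most three variables.

\begin{lmm}\label{lmm:kalman}
Any two equivalent expressions are connected by applications of the axioms to subexpressions.
\end{lmm}
\begin{proof}
Kalman~\cite{Kalman58} proved that an algebra satisfying the axioms other than $\neg U=U$ embeds in a power of $(V,\land,\lor,\neg,T,F)$.
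Such an embedding must send a fixed point of $\neg$ to $\bU$.
Hence every model of the axioms satisfies every identity of $V$, and the completeness of equational logic gives the claim.
\end{proof}

The next lemma is the refined equation of Moriguchi and Takahashi~\cite{Moriguchi19}.

\begin{lmm}\label{lmm:refined}
For a variable $X$, every expression is equivalent to one of the form
\[
G=(P\land X)\lor(N\land\neg X)\lor(C\land X\land\neg X)\lor M,
\]
where $X$ does not occur in $P,N,C,M$.
For any values of $P,N,C,M$, the solutions of $X=G$ are exactly the values, for $w\in V$, of
\[
H(w)=(P\land w)\lor\bigl(U\land(N\lor(C\land w))\bigr)\lor M .
\]
\end{lmm}
\begin{proof}
The form $G$ is obtained by collecting terms in a disjunctive normal form.
If $M=T$, both sets are $\{T\}$.
If all four values are $F$, both sets are $\{F\}$.
Otherwise both sets contain $U$, contain $T$ iff $P=T$, and contain $F$ iff $N=M=F$.
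\end{proof}

\subsection{Equations and Allocators}

\begin{defn}[System]
A system has finitely many inputs and defined variables, and some of the latter are outputs.
Each defined variable $X$ has exactly one equation $X\equiv G$, where $G$ is a constant, a variable, or one connective applied to variables.
Hidden variables, behavior and equivalence are defined as for blocks, with solutions in $V$ in place of complete labelings.
\end{defn}

A longer right side abbreviates its syntax tree, with a new hidden variable at each inner node.
A system $\Sigma$ is turned into a block $\beta(\Sigma)$ by the following gadgets, where $a$ and $b$ are new hidden arguments for each equation.
\[
\begin{array}{ll@{\qquad}ll}
X\equiv T: & \text{no attack} & X\equiv \neg Y: & Y\to X\\
X\equiv F: & a\to X & X\equiv Y: & Y\to a\to X\\
X\equiv U: & a\to a\to X & X\equiv Y\lor Z: & Y\to a\to X,\ Z\to a\\
 & & X\equiv Y\land Z: & Y\to a\to X,\ Z\to b\to X
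\end{array}
\]
Each gadget imposes exactly its equation, so $\beta(\Sigma)$ has the behavior of $\Sigma$.

A \emph{parameter} is a hidden variable with the equation $w\equiv w$.
It can take all three values, and its gadget is a cycle of length two.
A set of equations is \emph{acyclic} if no variable depends on itself through these equations.
A system is \emph{solved} if the equations other than those of the parameters are acyclic.

\begin{defn}[Allocator]
An allocator with $k$ parameters is a monotone map $E:V^I\times V^k\to V^O$.
Its behavior is the table $R(x)=\{E(x,w)\mid w\in V^k\}$.
\end{defn}

A solved system defines an allocator with the same behavior.
By Lemma~\ref{lmm:functional}, every allocator is defined by a solved system.
The existence of general local allocators~\cite{Moriguchi19}, restricted to the outputs, reads as follows.

\begin{thrm}[Moriguchi and Takahashi]\label{thrm:MT}
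The behavior of every block is the behavior of an allocator.
\end{thrm}

A proof is also contained in Lemmas~\ref{lmm:tosystem} and~\ref{lmm:solve} below.

\section{Realizability}\label{sec:realizability}

\subsection{Characterization}

\begin{defn}[Selection]
A selection of a table $R$ is a monotone map $f:V^I\to V^O$ with $f(x)\in R(x)$ for all $x$.
An entry $o\in R(x)$ \emph{lies on} $f$ if $f(x)=o$.
\end{defn}

\begin{thrm}\label{thrm:char}
A table $R$ is realizable iff every row has a least entry and every entry lies on a selection.
In this case, the map $g$ that picks the least entries is itself a selection.
\end{thrm}
\begin{proof}
If $R$ is realizable, it is the behavior of an allocator $E$.
Then $E(x,\bU)$ is the least entry of $R(x)$, and the entry $E(x,w)$ lies on the selection $E(\cdot,w)$.

Conversely, assume the two conditions.
For $x\sq y$, take a selection $f$ with $f(y)=g(y)$.
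Then $g(x)\sq f(x)\sq f(y)=g(y)$, so $g$ is monotone.
Choose $k\ge1$ and selections $f_w$, indexed by $w\in\{T,F\}^k$, such that every entry lies on one of them.
Put $E(x,w)=f_w(x)$ if $w\in\{T,F\}^k$, and $E(x,w)=g(x)$ otherwise.
Let $(x,w)\sq(x',w')$.
If $w\in\{T,F\}^k$, then $w'=w$ and $f_w(x)\sq f_w(x')$.
Otherwise $E(x,w)=g(x)\sq g(x')\sq E(x',w')$.
So $E$ is an allocator with behavior $R$, and applying $\beta$ to a solved system for $E$ gives the required block.
\end{proof}

A monotone choice of entries on an up-set $Z$ always extends to a selection, provided that $g$ exists and is monotone: use $g$ outside $Z$.
Thus, for an entry of $R(x)$, only the rows above $x$ have to be examined.

\begin{coro}\label{coro:one}
A table with one output is realizable iff $g$ exists and is monotone, and $R(x)\cap\{T,F\}\subseteq R(y)$ whenever $x\sq y$.
\end{coro}
\begin{proof}
An entry $U$ lies on $g$.
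A selection through an entry $T$ or $F$ of $R(x)$ must be constant above $x$, and by the preceding remark this is the only requirement.
\end{proof}

\subsection{Non-locality}

With more outputs, comparing a few rows at a time is no longer enough.
Call $x\in V^m$ a \emph{vertex} if it contains no $U$, and an \emph{edge} if it contains exactly one.
The two vertices above an edge are its ends.
The vertices and edges form the $m$-dimensional cube graph.

\begin{defn}[List Assignment]
Let $m\ge2$.
A list assignment $\Lambda$ gives each $x\in V^m$ a nonempty list $\Lambda(x)\subseteq V^r$ such that
\begin{itemize}
\item $\Lambda(x)=\{\bU\}$ unless $x$ is a vertex or an edge, and
\item each member of the list of an edge is below some member of the list of each of its ends.
\end{itemize}
It is \emph{solvable} if one can pick a member of the list of every vertex so that, for every edge, the picks at its ends have a common lower bound in the list of the edge.
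The table $R_\Lambda$, with $r+1$ outputs, is $R_\Lambda(x)=\{\bU\}\cup(\{T\}\times\Lambda(x))$.
\end{defn}

\begin{lmm}\label{lmm:lists}
$R_\Lambda$ is realizable iff $\Lambda$ is solvable.
\end{lmm}
\begin{proof}
Solvability means that there is a monotone $f$ with $f(x)\in\Lambda(x)$ for all $x$.
If $R_\Lambda$ is realizable, take a selection through the entry $T\bU$ of row $\bU$.
Its first coordinate is $T$ everywhere, so its other coordinates form such an $f$.

Conversely, let $f$ be given.
The least entries $\bU$ lie on a constant selection.
In a row that is neither a vertex nor an edge, the other entry lies on $x\mapsto(T,f(x))$.
Any other entry at a vertex or an edge extends monotonically to the at most two rows strictly above it, by the second condition on lists.
We complete it with $\bU$ elsewhere and apply Theorem~\ref{thrm:char}.
\end{proof}

\begin{thrm}\label{thrm:nonlocal}
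For every $m\ge2$ there is a table with $m$ inputs and two outputs that is not realizable, although any $2^m-2$ of its rows agree with a realizable table.
\end{thrm}
\begin{proof}
Take $r=1$ and a Hamiltonian path of the cube graph.
Give its first edge the list $\{T\}$, its last edge $\{F\}$, and its other edges $\{T,F\}$.
All vertices get $\{T,F\}$, and all remaining lists are $\{U\}$.
The picks would have to be constant along the path, start with $T$ and end with $F$, so the assignment is not solvable.
Changing the list of any one edge of the path to $\{U\}$ makes it solvable.
The path has $2^m-1$ edges, so any $2^m-2$ rows miss one of them.
\end{proof}

\subsection{Complexity}

\begin{thrm}\label{thrm:np}
Let tables be given by listing all their rows.
Realizability is decidable in polynomial time for at most two outputs, and it is NP-complete for every fixed number of outputs that is at least three.
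\end{thrm}
\begin{proof}
Suppose first that there are at most two outputs.
Check that $g$ exists and is monotone.
An entry $\bU$ then lies on $g$.
Any other entry $o\in R(x)$ has a coordinate $T$ or $F$, which a selection through $o$ must keep above $x$.
At most one coordinate remains.
For each $y\sqsupseteq x$, describe its value by two Boolean variables, meaning ``is $T$'' and ``is $F$''.
Membership in $R(y)$, or equality with $o$ when $y=x$, is a condition on these two variables, and monotonicity consists of implications between variables.
So each entry is tested by one instance of 2-SAT.

In general, one selection for each entry is a certificate of polynomial size.
For hardness we reduce from the following NP-complete problem~\cite{Schaefer78}: given Boolean variables $v_1,\dots,v_n$ and $q\ge1$ triples of variables, is there an assignment under which no triple is constant?

By using a Hamiltonian path in each of two cubes, we embed the grid $\{0,\dots,n\}\times\{1,\dots,3q\}$ as a subgraph of the cube graph of dimension
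$m=\lceil\log_2(n+1)\rceil+\lceil\log_2 3q\rceil$.
The number $3^m$ of rows is polynomial in $n$ and $q$.
Take $r=2$ and let
\[
\Lambda_1=\{TU,FU\},\qquad \Lambda_2=\{UT,UF\}.
\]
On an edge, the list $\Lambda_d$ says that the picks at the ends agree in coordinate $d$.
Give $\Lambda_1$ to the edges between $(i,j)$ and $(i,j+1)$ for $i\ge1$.
Give $\Lambda_2$ to all edges between $(i,j)$ and $(i+1,j)$.
For the $t$-th triple $(v_{i_1},v_{i_2},v_{i_3})$, put $(j_1,j_2,j_3)=(3t-2,3t-1,3t)$ and give
\begin{itemize}
\item $\{TT,FF\}$ to the vertices $(i_1,j_1)$, $(i_2,j_2)$, $(0,j_1)$ and $(0,j_3)$,
\item $\{TF,FT\}$ to the vertex $(i_3,j_3)$,
\item $\Lambda_1$ to the edge between $(0,j_1)$ and $(0,j_2)$, and
\item $\Lambda_1\cup\Lambda_2$ to the edge between $(0,j_2)$ and $(0,j_3)$.
\end{itemize}
All other vertices get $\{T,F\}^2$, and all other lists are $\{UU\}$.
Every vertex list contains both values in each coordinate, so this is a list assignment.

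Ignore the edges with list $\Lambda_1\cup\Lambda_2$ for a moment.
For $i\ge1$, the first coordinate of the pick at $(i,j)$ does not depend on $j$; call it $v_i$.
These values can be chosen freely, and they determine all picks on the grid.
In particular, the pick at $(0,j_2)$ is $(v_{i_1},v_{i_2})$ and the pick at $(0,j_3)$ is $(\neg v_{i_3},\neg v_{i_3})$.
The ignored edge requires these picks to agree in some coordinate, which holds iff the triple is not constant.
Lemma~\ref{lmm:lists} completes the reduction for three outputs.
Further outputs can be given the constant value $U$.
\end{proof}

\section{Local Replacement}\label{sec:replacement}

Realizability can depend on exponentially many rows together.
We now show that equivalence can nevertheless be established by steps of constant size.

\subsection{Rules}

\begin{defn}[Replacement]
A \emph{sub-block} of a block $B$ consists of a set $S$ of actual arguments, possibly empty, with all attacks on them.
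Its inputs are arguments outside $S$ and include all outside attackers of $S$.
Its outputs include all members of $S$ that are outputs of $B$ or attack an argument outside $S$.
A \emph{$c$-replacement} exchanges a sub-block for an equivalent block with fresh hidden arguments, where each of the two has at most $c$ arguments, inputs included.
\end{defn}

An argument with more than $c$ attackers cannot be an actual argument of such a sub-block.
One further rule deals with this.

\begin{defn}[Grouping]
A grouping exchanges two attacks $A_1\to A$ and $A_2\to A$ for the attacks $A_1\to a$, $A_2\to a$ and $a\to b\to A$, where $a$ and $b$ are fresh hidden arguments, or it undoes such an exchange.
\end{defn}

Both rules preserve behavior.
For a replacement, the conditions outside $S$ mention no hidden argument of the sub-block, and the conditions inside allow the same labels on its inputs and outputs as before.
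For a grouping, $\neg L(b)=\neg L(A_1)\land\neg L(A_2)$.

\begin{thrm}\label{thrm:calculus}
There is an absolute constant $c$ such that two blocks with the same inputs and outputs are equivalent iff they are connected by a finite sequence of groupings and $c$-replacements.
\end{thrm}

Up to renaming, there are finitely many blocks with at most $c$ arguments.
So this is a finite set of rules, independent of the blocks and of their numbers of inputs and outputs.
Taking no inputs and making all original arguments outputs gives the following case.

\begin{coro}
Two finite AFs on the same arguments have the same complete labelings iff they are connected by these rules, through AFs that may contain further hidden arguments.
\end{coro}

The rest of this section proves the remaining direction of Theorem~\ref{thrm:calculus}.

\subsection{Equation Solving}

Subsystems and their replacement are defined as for blocks, with ``occurs in the right side of'' in place of ``attacks''.
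We will use replacements of only finitely many shapes, so we fix a bound on their numbers of variables.
A replacement within this bound is called a \emph{step}.
Steps are reversible.
Under $\beta$, a step becomes a $c$-replacement for a constant $c$, since each gadget adds at most two arguments.
By the next lemma, it therefore suffices to connect equivalent systems by steps.

\begin{lmm}\label{lmm:tosystem}
Groupings turn every block into a block of the form $\beta(\Sigma)$.
\end{lmm}
\begin{proof}
Group the attackers of each original actual argument $A$ until at most one remains.
Then $A$ has the gadget of $A\equiv T$ or of $A\equiv\neg A'$, and each new pair $a,b$ is the gadget of $b\equiv A_1\lor A_2$.
\end{proof}

\begin{lmm}\label{lmm:acyclic}
An acyclic subsystem of any size can be changed by steps into any equivalent acyclic subsystem.
\end{lmm}
\begin{proof}
The following operations and their inverses are steps.
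\begin{enumerate}
\item Delete the equation of a hidden variable that occurs in no right side.
\item If $Y$ and $Y'$ have identical right sides, or if $Y\equiv Y'$ is an equation, change one occurrence of $Y$ in another right side to $Y'$.
\item If $X\equiv Y$ and $Y\equiv G$ are equations with $X\ne Y$, change the first to $X\equiv G$.
\end{enumerate}
Working downward from the outputs, we use them to duplicate shared equations, bypass equations of the form $X\equiv Y$, and delete unused equations.
This unfolds an acyclic subsystem into one syntax tree for each output, over the inputs of the subsystem.
Hence two subsystems that unfold into the same expressions are connected.

By Lemma~\ref{lmm:kalman}, it remains to change one subexpression $l(p_1,p_2,p_3)$ into $r(p_1,p_2,p_3)$, where $l=r$ is an axiom.
Represent the expressions before and after the change by subsystems in which this occurrence reads each $p_i$ from a single variable.
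They differ only in the equations for $l$ and for $r$, and exchanging these is one step.
\end{proof}

The elimination algorithm of~\cite{Moriguchi19} can now be carried out by steps.

\begin{lmm}\label{lmm:solve}
Every system is connected by steps to a solved system.
\end{lmm}
\begin{proof}
We maintain a set $W$ of parameters and a set $K$ of defined variables such that the equations of the variables outside $K\cup W$ are acyclic.
At first $W$ is empty and $K$ contains all defined variables.

Take $X\in K$, and exchange its equation $X\equiv G_X$ for $X\equiv X'$ and $X'\equiv G_X$ with $X'$ fresh.
The acyclic part defines $X'$ by an expression over $I\cup K\cup W$.
By Lemma~\ref{lmm:acyclic}, we may assume that $X'$ is computed by a separate syntax tree of the form $G$ in Lemma~\ref{lmm:refined}.
The equation of $X$ and the top of this tree form a subsystem of fixed size, with the roots of $P,N,C,M$ as inputs and $X$ as output.
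By Lemma~\ref{lmm:refined}, one step exchanges it for $X\equiv H(w)$ and $w\equiv w$, with $w$ fresh.

Add $w$ to $W$.
Now $X$ is the root of a tree over $I\cup(K\setminus\{X\})\cup W$, so it can be removed from $K$.
When $K$ is empty, the system is solved.
\end{proof}

By Lemma~\ref{lmm:acyclic}, all solved systems that define the same allocator are connected.
We write $E\sim E'$ if the solved systems of $E$ are connected to those of $E'$.
Parameters may be renamed, and adding or deleting an unused parameter is a step.
Our remaining task is to prove $E\sim E'$ for allocators with the same behavior.
The only new steps needed are those of the following lemma.

\begin{lmm}\label{lmm:reparam}
Let $y,u,z$ range over tuples of fixed lengths at most three.
Let $\alpha(y,u)$ and $\alpha'(y,u)$ be monotone maps to the tuples $z$ such that, for each $y$, the maps $\alpha(y,\cdot)$ and $\alpha'(y,\cdot)$ have the same image.
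For all monotone maps $Y(x)$ and $D(x,w,z)$, with $w$ of any length, we have
\[
D\bigl(x,w,\alpha(Y(x),u)\bigr)\ \sim\ D\bigl(x,w,\alpha'(Y(x),u)\bigr)
\]
as allocators with parameters $(w,u)$.
\end{lmm}
\begin{proof}
There are finitely many such maps $\alpha$, and we fix an acyclic system for each.
Build a solved system from separate acyclic parts for $Y$, $\alpha$ and $D$.
The part for $\alpha$, together with the parameters $u$, is a subsystem of bounded size with inputs $y$ and outputs $z$.
By the assumption on images, it is equivalent to the corresponding subsystem for $\alpha'$.
\end{proof}

Until Lemma~\ref{lmm:absorb}, we use this lemma only with $y$ empty.

\subsection{Sums of Allocators}

Fix a monotone map $g:V^I\to V^O$.
An allocator $E$ is \emph{above $g$} if $g(x)\sq E(x,w)$ for all $x,w$.
The following operation is the composition of allocators from~\cite{Moriguchi18}, with $g$ in the role of the grounded labeling.

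\begin{defn}[Sum]
Let $E$ and $E'$ be above $g$, possibly with common parameters.
The allocator $E\boxplus E'$ has one more parameter $s$, its \emph{switch}.
It equals $E$ if $s=T$, equals $E'$ if $s=F$, and equals $g$ if $s=U$.
If the parameters of $E$ and $E'$ are first made disjoint by renaming, we write $E\oplus E'$.
\end{defn}

Both sums are monotone and above $g$.
In a nested sum, the switches select either one summand or none.
A selected summand remains selected when more switches are decided.
Consequently, if we attach a fixed tuple to each summand and $\bU$ to the case of no selection, we obtain a monotone function of the switches.

\begin{lmm}\label{lmm:laws}
For allocators above $g$, the following hold.
\begin{enumerate}
\item If $E\sim E''$, then $E\oplus E'\sim E''\oplus E'$ and $E'\oplus E\sim E'\oplus E''$.
\item Up to $\sim$, the operation $\oplus$ is commutative and associative, and $E\oplus g\sim E\oplus g\oplus g$.
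\item $E\boxplus E'\sim E\oplus E'$.
\end{enumerate}
\end{lmm}
\begin{proof}
(1) The map that sends $(x,o,o',s)$ to $o$, to $o'$, or to $g(x)\sqcap o\sqcap o'$, according as $s$ is $T$, $F$ or $U$, is monotone.
Feeding it the outputs of systems for $E$ and $E'$ gives a system for $E\oplus E'$.
Any sequence of steps on either of the two parts can be performed inside this system.

(2) Given at most three summands other than $g$, give them distinct codes in $\{T,F\}^2$, and let $w$ list all their parameters.
Let $D(x,w,z)$ be the value of the summand with code $z$, and $g(x)$ if $z$ is not a code.
This map is monotone.
Each sum in question equals $D(x,w,\alpha(u))$, where $u$ consists of at most two switches and $\alpha(u)$ is the code of the selected summand, or $UU$ if $g$ or nothing is selected.
The image of $\alpha$ consists of $UU$ and the codes of the summands that occur.
It is the same on both sides of each law, so Lemma~\ref{lmm:reparam} applies.

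(3) We separate one common parameter $p$ at a time.
Let $D$ be the sum after $p$ has been renamed to $p'$ in $E'$, regarded as a function of $z=(s,p,p')$ and of the other variables.
Put
\[
\alpha(T,p,p')=(T,p,U),\quad \alpha(F,p,p')=(F,U,p'),\quad \alpha(U,p,p')=\bU,
\]
and $\alpha'(s,p,p')=\alpha(s,p,p)$.
These maps are monotone and have the same image.
Inserting $\alpha$ leaves $D$ unchanged, and inserting $\alpha'$ gives the sum before the renaming.
\end{proof}

\begin{lmm}\label{lmm:expand}
Let $E$ be an allocator and let $g=E(\cdot,\bU)$.
Then $E\sim f_1\oplus\dots\oplus f_r\oplus g$ for some $r\ge1$ and some allocators $f_1,\dots,f_r$ above $g$ without parameters.
\end{lmm}
\begin{proof}
Let $w_1,\dots,w_k$ be the parameters of $E$.
We first bring them under the control of one switch.
For $j=0,\dots,k$ we construct $E_j\sim E$ whose parameters include $w_{j+1},\dots,w_k$ and a further parameter $s_j$, such that
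\[
E_j=E(x,U,\dots,U,w_{j+1},\dots,w_k)\qquad\text{whenever }s_j\ne T .
\]
For $E_0$, add an unused parameter $s_0$ to $E$.
To obtain $E_{j+1}$, substitute for the pair $(s_j,w_{j+1})$ in $E_j$ the function of $(s_{j+1},s_j,w_{j+1})$ that equals $(s_j,w_{j+1})$ if $s_{j+1}=T$ and equals $UU$ otherwise.
This function is monotone and onto $V^2$, so $E_{j+1}\sim E_j$ by Lemma~\ref{lmm:reparam}.
The displayed property holds for $j+1$.
Finally, $E_k$ equals $g$ whenever $s_k\ne T$.
Thus $E_k=E^*\oplus g$ for an allocator $E^*$ above $g$.

We now eliminate parameters.
Let $Q$ be above $g$, with a parameter $p$ and other parameters $w$.
Let $Q_T,Q_F,Q_U$ result from fixing $p$.
Put $D(x,w,z_1z_2)=Q(x,w,z_2)$ if $z_1=T$, and $D(x,w,z_1z_2)=g(x)$ otherwise.
We obtain $Q\oplus g$ by inserting the map that sends $(s,p)$ to $(T,p)$ if $s=T$ and to $UU$ otherwise.
We obtain $Q_T\boxplus(Q_F\boxplus Q_U)$ by inserting the function of two switches that attaches $TT$, $TF$, $TU$ to the three summands.
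Both maps have the image $\{UU,TU,TT,TF\}$.
Lemmas~\ref{lmm:reparam} and~\ref{lmm:laws} give
\[
Q\oplus g\ \sim\ (Q\oplus g)\oplus g\ \sim\ Q_T\oplus Q_F\oplus Q_U\oplus g .
\]
Start with $Q=E^*$, and repeat this for every summand that still has a parameter.
The process ends because each summand is replaced by three with fewer parameters.
\end{proof}

\subsection{Adding Selections}

The summands in Lemma~\ref{lmm:expand} are selections that cover the behavior.
Equivalent allocators can lead to different covers.

\begin{example}
Take inputs $a,b$, one output, and $g=a\sqcap b$.
The value of $a\land b$ is always that of $a$ or that of $b$.
So $a\oplus b$ and $a\oplus b\oplus(a\land b)$ have the same behavior.
Yet no expression substituted for the switch of $a\oplus b$ gives $a\land b$.
It would have to be $T$ at $FU$ and $F$ at $UF$, and both inputs are below $FF$.
\end{example}

In general, a new selection may be pieced together from exponentially many old ones.
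We therefore add it one row at a time, starting with the most informative inputs.
For $f$ above $g$ without parameters and an up-set $Z\subseteq V^I$, let $f[Z]$ equal $f$ on $Z$ and $g$ elsewhere.
This map is again monotone and above $g$.

\begin{lmm}\label{lmm:absorb}
Let $f$ and $h$ be above $g$ and without parameters, and let $Z$ be an up-set.
\begin{enumerate}
\item $h\oplus f\ \sim\ h\oplus f\oplus f[Z]$.
\item If $Z'\supseteq Z$ is an up-set and $f=h$ on $Z'\setminus Z$, then
\[
h[Z']\oplus f[Z]\ \sim\ h[Z']\oplus f[Z]\oplus f[Z'].
\]
\end{enumerate}
\end{lmm}
\begin{proof}
For (1), put $Z'=Z$.
Define the monotone map
\[
D(x,z)=
\begin{cases}
h(x) & (z=TT)\\
f(x) & (z=TF)\\
h(x)\sqcap f(x) & (z=TU)\\
g(x) & (\text{otherwise}).
\end{cases}
\]
Let $Y(x)$ be $TT$ on $Z$, $TU$ on $Z'\setminus Z$, and $UU$ elsewhere.
It is monotone because $Z$ and $Z'$ are up-sets.
Give $y\in V^2$ level $2$ if $y=TT$, level $1$ if $y\in\{TU,TF\}$, and level $0$ otherwise.
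The level does not decrease when $y$ increases.
Hence each line below defines a monotone map $\gamma:V^2\to V^2$.
\[
\begin{array}{l|ccc}
 & \text{level }0 & \text{level }1 & \text{level }2\\ \hline
h & TT & TT & TT\\
f & TF & TF & TF\\
h[Z'] & UU & TU & TT\\
f[Z] & UU & UU & TF\\
f[Z'] & UU & TU & TF
\end{array}
\]
The map named on the left equals $D(x,\gamma(Y(x)))$.
At level $1$, this uses $h=f$ on $Z'\setminus Z$.

Each of the four sums in the lemma therefore equals $D(x,\alpha(Y(x),u))$.
Here $u$ consists of the switches, and $\alpha(y,u)$ is $\gamma(y)$ for the selected summand, or $UU$ if none is selected.
This map is monotone in $(y,u)$.
In both claims and at every level, the tuple of the added summand is $UU$ or the tuple of an old summand.
So the images agree for every $y$, and Lemma~\ref{lmm:reparam} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:calculus}]
By Lemmas~\ref{lmm:tosystem} and~\ref{lmm:solve}, it suffices to connect two allocators with the same behavior $R$.
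They have the same map $g$ of least entries.
By Lemma~\ref{lmm:expand}, each is connected to a sum of at least two summands without parameters, one of which is $g$.
Steps preserve behavior, so these summands are selections of $R$, and every entry lies on one of them.
By Lemma~\ref{lmm:laws}, we may apply Lemma~\ref{lmm:absorb} to any two summands of such a sum.

We claim that any selection $f$ of $R$ can be added to the sum, while adding only selections of $R$.
List $V^I$ as $x_1,x_2,\dots$ in order of increasing number of $U$'s.
Then each $Z_j=\{x_1,\dots,x_j\}$ is an up-set, and $f[Z_0]=g$ is already a summand.
Suppose that $f[Z_{j-1}]$ is a summand.
Choose a summand $h$ with $h(x_j)=f(x_j)$.
By Lemma~\ref{lmm:absorb}(1) we can add $h[Z_j]$, and then by Lemma~\ref{lmm:absorb}(2) we can add $f[Z_j]$.
Both are selections of $R$.
At the last index we have added $f$, which proves the claim.

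So each of the two sums can be enlarged until every selection of $R$ occurs in it.
Lemma~\ref{lmm:absorb}(1) with $Z=V^I$ duplicates a summand.
Using it, we make each selection occur equally often in the two sums.
They are then connected by commutativity and associativity.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Arity}

Moriguchi and Takahashi call the number of parameters the arity, and they bound it by the size of a feedback vertex set~\cite{Moriguchi19}.
Up to equivalence of blocks, this bound is exact once self-attacks are disregarded.

\begin{coro}
For a realizable table $R$, the least arity of an allocator with behavior $R$ is the least $k$ such that some block with behavior $R$ has $k$ arguments meeting all its cycles other than self-attacks.
\end{coro}
\begin{proof}
Applying $\beta$ to a solved system with $k$ parameters gives a block whose only cycles are $k$ cycles of length two and self-attacks.
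Conversely, the condition of a self-attacking argument has the form $A=N\land\neg A$, whose only solution is $A=U\land N$.
Rewrite these conditions, and start the proof of Lemma~\ref{lmm:solve} with the given $k$ arguments as $K$.
It introduces $k$ parameters.
\end{proof}

\subsection{Extensions of Frameworks}

The complete interpretations of an abstract dialectical framework~\cite{Brewka13} are the fixed points of a monotone operator on tuples over $V$.
By Lemma~\ref{lmm:functional}, they are the solutions of a system.
The same holds for a part of such a framework whose inputs are held at given values in $V$.
Hence finite blocks of abstract dialectical frameworks, and in particular blocks with set-attacks, have exactly the behaviors described in Theorem~\ref{thrm:char}.

\subsection{Length of Derivations}

Our derivations pass through very large blocks.
Some growth is to be expected.
Regard a nonempty conjunction of nonempty clauses as an allocator with no inputs, whose parameters are its variables.
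Its single row is $\{U,F\}$ iff the formula is unsatisfiable.
So equivalence is coNP-hard, and no finite set of sound local rules gives derivations of polynomial length for all equivalent pairs unless $\mathrm{NP}=\mathrm{coNP}$.

\section{Related work}\label{sec:related}

\subsection{Expressiveness}

Input/output behaviors and the replacement of equivalent parts were introduced by Baroni et al.~\cite{Baroni14}.
The work closest to Section~\ref{sec:realizability} is that of Giacomin, Linsbichler and Woltran~\cite{Giacomin16}.
They treat complete semantics for two-valued inputs and sets of accepted outputs, where the condition concerns each row separately.
Their three-valued conditions for grounded and preferred semantics compare two rows at a time.
Theorem~\ref{thrm:nonlocal} shows that no condition of that kind exists for complete semantics.
The block in the proof of Theorem~\ref{thrm:char} chooses among alternatives and falls back on a least one, as the constructions in~\cite{Giacomin16,Moriguchi18} do.
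The additional point is that the alternatives have to be entire selections.

Realizability without inputs has been studied for sets of extensions~\cite{Dunne15} and for sets of three-valued interpretations~\cite{Linsbichler16}.
Constraints asking for a monotone map into a fixed finite poset were known to be NP-complete for some posets~\cite{Pratt96}.
Theorem~\ref{thrm:np} places constraints of this kind inside a full table over $V^m$.

\subsection{Equivalence and Rewriting}

Strong equivalence of AFs is characterized syntactically by kernels~\cite{Oikarinen11}.
In that setting every argument is open to new attacks, so nothing is hidden.
Baumann et al.~\cite{Baumann19} studied equivalence relative to a protected set of arguments, and Dvo\v{r}\'ak et al.~\cite{Dvorak19} used it to justify local replacement patterns for preprocessing.
Those patterns are sound simplifications.
We know of no earlier completeness theorem for a finite set of such rules.

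Complete calculi are known for neighboring models, including diagrams for Boolean satisfiability~\cite{Gu22} and digital circuits in which feedback denotes the least fixed point~\cite{Ghica22}.
Under complete semantics, feedback denotes \emph{all} three-valued fixed points.
The behaviors are thus relations, but by Theorem~\ref{thrm:char} not arbitrary ones, and every intermediate stage of a derivation must be such a behavior.
We take the elimination of feedback from~\cite{Moriguchi19} and the treatment of acyclic parts from~\cite{Kalman58}.
Lemmas~\ref{lmm:reparam}--\ref{lmm:absorb} supply what is needed beyond them.

\section{Conclusion}\label{sec:conclusion}

We characterized the behaviors of finite blocks under complete semantics and determined the complexity of recognizing them for each fixed number of outputs.
We also proved that equivalence of blocks is generated by finitely many local rules.
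Both results rest on describing a behavior by its monotone selections.

Three questions remain.
\begin{itemize}
\item A short list of rules:
The constant $c$ can be read off from the proof, but we have not tried to make it small.
A minimal complete list would be useful for preprocessing.

\item Preferred semantics:
Our rules preserve the complete labelings of the visible arguments, but need not preserve which of them come from maximal labelings.
We do not know whether preferred semantics has a finite complete calculus.

\item Hidden arguments:
We do not know whether derivations can always be kept within blocks whose size is polynomial in that of the two given blocks.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Baroni14}
P.~Baroni, G.~Boella, F.~Cerutti, M.~Giacomin, L.~van der Torre and S.~Villata.
On the input/output behavior of argumentation frameworks.
\emph{Artificial Intelligence} 217 (2014), 144--197.

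\bibitem{Baumann19}
R.~Baumann, W.~Dvo\v{r}\'ak, T.~Linsbichler and S.~Woltran.
A general notion of equivalence for abstract argumentation.
\emph{Artificial Intelligence} 275 (2019), 379--410.

\bibitem{Brewka13}
G.~Brewka, S.~Ellmauthaler, H.~Strass, J.~P.~Wallner and S.~Woltran.
Abstract dialectical frameworks revisited.
In \emph{Proc.\ IJCAI}, 2013.

\bibitem{Caminada06}
M.~Caminada.
On the issue of reinstatement in argumentation.
In \emph{Proc.\ JELIA}, 2006.

\bibitem{Dung95}
P.~M.~Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence} 77 (1995), 321--357.

\bibitem{Dunne15}
P.~E.~Dunne, W.~Dvo\v{r}\'ak, T.~Linsbichler and S.~Woltran.
Characteristics of multiple viewpoints in abstract argumentation.
\emph{Artificial Intelligence} 228 (2015), 153--178.

\bibitem{Dvorak19}
W.~Dvo\v{r}\'ak, M.~J\"arvisalo, T.~Linsbichler, A.~Niskanen and S.~Woltran.
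Preprocessing argumentation frameworks via replacement patterns.
In \emph{Proc.\ JELIA}, 2019.

\bibitem{Ghica22}
D.~R.~Ghica, G.~Kaye and D.~Sprunger.
A complete theory of sequential digital circuits: denotational, operational and algebraic semantics.
arXiv:2201.10456.

\bibitem{Giacomin16}
M.~Giacomin, T.~Linsbichler and S.~Woltran.
On the functional completeness of argumentation semantics.
In \emph{Proc.\ KR}, 2016.

\bibitem{Gu22}
T.~Gu, R.~Piedeleu and F.~Zanasi.
A complete diagrammatic calculus for Boolean satisfiability.
In \emph{Proc.\ MFPS}, 2022.

\bibitem{Kalman58}
J.~A.~Kalman.
Lattices with involution.
\emph{Transactions of the American Mathematical Society} 87 (1958), 485--491.

\bibitem{Linsbichler16}
T.~Linsbichler, J.~P\"uhrer and H.~Strass.
Characterizing realizability in abstract argumentation.
arXiv:1603.09545.

\bibitem{Moriguchi18}
S.~Moriguchi and K.~Takahashi.
Expressing the characteristics of an argumentation framework.
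In \emph{Proc.\ SAFA}, 2018.

\bibitem{Moriguchi19}
S.~Moriguchi and K.~Takahashi.
Compiling arguments in an argumentation framework into three-valued logical expressions.
arXiv:1911.01185.

\bibitem{Mukaidono86}
M.~Mukaidono.
Regular ternary logic functions: ternary logic functions suitable for treating ambiguity.
\emph{IEEE Transactions on Computers} 35 (1986), 179--183.

\bibitem{Oikarinen11}
E.~Oikarinen and S.~Woltran.
Characterizing strong equivalence for argumentation frameworks.
\emph{Artificial Intelligence} 175 (2011), 1985--2009.

\bibitem{Pratt96}
V.~Pratt and J.~Tiuryn.
Satisfiability of inequalities in a poset.
\emph{Fundamenta Informaticae} 28 (1996), 165--182.

\bibitem{Schaefer78}
T.~J.~Schaefer.
The complexity of satisfiability problems.
In \emph{Proc.\ STOC}, 1978.

\end{thebibliography}

\end{document}
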